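# A Haar Theorem in Linear Semi-infinite Optimization for Univariate Spaces without Zero Intervals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $U\subset C^1[a,b]$ have dimension $n\ge2$ and contain a strictly positive function. Assume that no two point evaluations on $U$ are proportional and that no nonzero element of $U$ vanishes on an interval. We show that the associated semi-infinite problem is uniquely solvable for all admissible objectives and all $C^1$ right-hand sides if and only if no nonzero element has more than $n-1$ zeros, where interior double zeros count twice, endpoint zeros count once, and other zeros are ignored. This condition forces $U$ to be a Haar space. The result is extended to repeated constraints, with one exception, and to several intervals. Examples show that it fails in the exceptional case and for spaces with zero intervals.

## INTRODUCTION

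We ask how far the known sufficient conditions for uniqueness in linear semi-infinite optimization can be weakened when the index set is one-dimensional.

Throughout, $K\subset\mathbb R$ is a union of $m\ge1$ disjoint nondegenerate compact intervals, and $U$ is an $n$-dimensional subspace of $C^1(K)$, $n\ge2$, containing a strictly positive function.

**PROBLEM.** *Given $f\in C^1(K)$ and a linear functional $p$ on $U$, minimize $p(u)$ over all $u\in U$ with*
$$u(x)\le f(x),\qquad x\in K.$$

Thus there are $m$ families of constraints, each indexed by an interval. Let $\mathbf P$ be the set of all $p$ such that $p(v)<0$ for every nonnegative $v\in U\setminus\{0\}$. These are the objectives for which the solution set $E(p,f)$ is nonempty and bounded [14, Theorem 1.2]. Put
$$Z_1(u)=\{x\in\partial K:u(x)=0\}\cup\{x\in\operatorname{int}K:u(x)=u'(x)=0\}.$$
The *index* $I(X)$ of a set $X\subset K$ counts interior points twice and endpoints once. The space $U$ has *Property B* if for every $u\in U\setminus\{0\}$ some nonnegative $v\in U\setminus\{0\}$ vanishes on $Z_1(u)$.

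Property B comes from one-sided $L_1$-approximation [10, 11]. For $m=1$, Strauss [14, Theorem 2.11] showed that it is equivalent to uniqueness for all $p\in\mathbf P$ and all $f\in C^1(K)$. He gave two classes of examples. The first consists of the Haar spaces with
$$I(Z_1(u))\le n-1\qquad\text{for all }u\in U\setminus\{0\}\tag{1}$$
(compare DeVore [2]). The second consists of spline spaces (Pinkus [8]). Whether there are essentially different examples is not decided there, and the theory for all $p\in\mathbf P$ is not extended to $m>1$.

For ordinary $L_1$-approximation the corresponding converse is known. Suppose that no nonzero element of the space vanishes on an interval. Havinson [6] showed that uniqueness for all weights then forces the Haar condition on the open interval, and Pinkus [9] went on to treat spaces with zero intervals. We know of no such converse for Property B.

We prove one under Havinson's hypothesis. If, in addition, no two point evaluations on $U$ are proportional, then Property B holds exactly when $m=1$ and (1) holds. Moreover, (1) then implies the Haar condition. Hence, among such spaces, Strauss's first class cannot be enlarged at all. If proportional evaluations are allowed, then Property B holds exactly when the constraints run finitely many times through a single family satisfying (1). Here we exclude the case in which $n$ is even and all endpoint evaluations are proportional.

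The proof borrows the general position theorem for hyperplane sections of algebraic curves [1, Chap. III], which we adapt to $C^1$ curves, and the use of Radon partitions in the theory of neighborly polytopes [5, Chap. 7]. It also uses the classical geometry of moment spaces [7]. Related degeneracies of Hermite interpolation are studied as singular moment sequences in [3] and as Terracini loci in [4].

Section 1 shows that (1) alone suffices for uniqueness on an interval. Section 2 contains the converse. Section 3 gives a lower bound for the largest dimension of a solution set when $m>1$, and two examples which show that the restrictions in the converse are needed.

## 1. A SUFFICIENT CONDITION FOR UNIQUENESS

Choose a basis $u_1,\dots,u_n$ of $U$ with $u_1>0$, and set
$$\gamma=(u_1,\dots,u_n)/u_1,\qquad \Gamma=\gamma(K).$$
Division by $u_1$ changes neither signs nor the sets $Z_1(u)$, so in the proofs we assume $u_1=1$. Each $u\in U$ is then a linear form composed with $\gamma$, and we also regard $u$ as a function on $\mathbb R^n$.

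We write $\delta_xu=u(x)$ and $\delta_x'u=u'(x)$. We say that $U$ *separates points* if $\gamma$ is injective, that is, if no two of the functionals $\delta_x$ are proportional. This holds whenever $U$ contains the linear polynomials.

**DEFINITION 1.1.** For a finite set $X\subset K$ let
$$W(X)=\{u\in U:X\subset Z_1(u)\},\qquad F(X)=\{v\in U:v\ge0,\ v|_X=0\}.$$
We call $X$ *blocking* if $F(X)=\{0\}$.

Clearly $F(X)\subset W(X)$ and $\dim W(X)\ge n-I(X)$. The next statement is essentially known [12; 14, Corollary 1.6 and Theorem 2.13]. We include its short proof.

**PROPOSITION 1.2.** *The maximum of $\dim E(p,f)$ over $p\in\mathbf P$ and $f\in C^1(K)$ equals the maximum of $\dim W(X)$ over all blocking sets $X$. It is zero if and only if $U$ has Property B.*

*Proof.* Let $u^*\in E(p,f)$. By the Kuhn–Tucker theorem [14, Theorem 1.3], $-p=\sum_{x\in X}\lambda_x\delta_x$, where $\lambda_x>0$ and $X$ is a finite set of zeros of $f-u^*$. Since $p\in\mathbf P$, the set $X$ is blocking. For any solution $u$, the nonnegative function $f-u$ also vanishes on $X$. Hence $u-u^*\in W(X)$.

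Conversely, let $X$ be blocking and let $w_1,\dots,w_k$ be a basis of $W(X)$. Near $x\in X$, the function $y\mapsto\big|\int_x^y\sum_i|w_i'|\big|$ is of class $C^1$ and dominates every $|w_i|$. Patch these functions with a large constant by a partition of unity. This gives $f\in C^1(K)$ with $f\ge|w_i|$ and $f|_X=0$. Then $0,w_1,\dots,w_k$ are solutions for $p=-\sum_{x\in X}\delta_x\in\mathbf P$.

Finally, if no nonnegative $v\ne0$ vanishes on $Z_1(u)$, then $Z_1(u)$ contains a blocking set, by compactness of the unit sphere of $U$. This gives the last assertion. ∎

We shall repeatedly use the following observation.

**(R)** *If $\sum_{x\in A}\lambda_x\delta_x=\sum_{x\in B}\lambda_x\delta_x$ with positive coefficients, then every nonnegative element that vanishes on $A$ also vanishes on $B$.*

**DEFINITION 1.3.** Let $J\subset K$ be a nondegenerate compact interval. We say that $U$ satisfies the *index condition on $J$* if $I(Z_1(u|_J))\le n-1$ for all $u\in U\setminus\{0\}$, where $I$ and $Z_1$ are taken relative to $J$.

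Under this condition, for every $X\subset J$ of index $n$, the functionals $\delta_x$ ($x\in X$) and $\delta'_x$ ($x\in X\cap\operatorname{int}J$) are linearly independent. In particular, $\gamma'\neq0$ in the interior of $J$.

**THEOREM 1.4.** *Let $K=[a,b]$, and let $U$ satisfy the index condition on $K$.*

(a) *If $I(X)\le n-1$, then $F(X)\ne\{0\}$. In particular, $U$ has Property B.*

(b) *$U$ is a Haar space on $[a,b]$, unless $n$ is odd and $\gamma(a)=\gamma(b)$. In that case it is a Haar space on $[a,b)$ and on $(a,b]$.*

*Proof.* (a) Let $M$ be the set of probability measures on $[a,b]$ whose support has index at most $n-1$, with the weak* topology. A probability measure belongs to $M$ exactly when its power moments of orders $1,\dots,n-1$ lie on the boundary of the moment body, and it is then determined by these moments [7, Chap. II, §2]. Hence $M$ is homeomorphic to the sphere $S^{n-2}$.

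Let $C=\operatorname{conv}\Gamma$. Its relative boundary $\partial C$ is also an $(n-2)$-sphere. Let $M_0$ be the compact set of probability measures $\mu$ with $\int\gamma\,d\mu\in\partial C$. Such a measure is carried by the zeros of a nonnegative $v\in U\setminus\{0\}$. Therefore $M_0\subset M$ by the index condition.

The map $\mu\mapsto\int\gamma\,d\mu$ takes $M_0$ continuously onto $\partial C$ and has convex fibres. By the Vietoris–Begle theorem [13, Chap. 6, §9], a continuous surjection of compact metric spaces with contractible fibres induces isomorphisms in reduced Čech cohomology. Thus $M_0$ has nonzero reduced cohomology in degree $n-2$. No proper closed subset of $S^{n-2}$ has this property, so $M_0=M$.

If $X\neq\emptyset$ and $I(X)\le n-1$, it follows that the centroid of the points $\gamma(x)$, $x\in X$, lies in $\partial C$. A supporting hyperplane there gives a nonzero element of $F(X)$.

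(b) Let $X$ be a set of at most $n$ points whose evaluation functionals are minimally dependent. We must show that $n$ is odd and $X=\{a,b\}$. Split $X=A\cup B$ according to the signs in the dependence. Both parts are nonempty because $1\in U$.

Suppose first that one part has index at most $n-1$. By (a) and (R), some nonnegative $v\ne0$ vanishes on $X$, so $I(X)\le n-1$. Since its functionals are dependent, $X$ is not contained in a set of index $n$. This is possible only if $n$ is odd and $a,b\in X$.

Assume that $X$ also contains an interior point $t$, say $t\in B$. Enlarge $A\cup\{a,b\}$ to a set of index $n-1$ not containing $t$. By (a) and (R), some nonnegative $v\ne0$ vanishes on this set and at $t$, contrary to the index condition. Hence $X=\{a,b\}$.

Suppose next that $I(A),I(B)\ge n$. Then $n=2r$, and each part consists of $r$ interior points. Consider
$$\Phi(t,\lambda)=\sum_{i=1}^r\lambda_i\gamma(t_i)\quad\text{on}\quad D=\{a<t_1<\dots<t_r<b,\ \lambda_1,\dots,\lambda_r>0\}.$$
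By the index condition the Jacobian of $\Phi$ never vanishes. So $\Phi$ is a local homeomorphism into the interior $Q$ of the convex cone generated by $\Gamma$.

The map $\Phi:D\to Q$ is proper. Indeed, the first coordinate of $\Phi$ bounds the $\lambda_i$. Moreover, a boundary point of $D$ gives a measure whose support has index at most $n-1$, and by (a) its moment vector is not in $Q$. Thus $\Phi$ is a covering map. Since $D$ is connected and $Q$ is convex, $\Phi$ is injective. But $A$ and $B$ yield two points of $D$ with the same image, a contradiction. ∎

## 2. UNIQUENESS FOR SPACES WITHOUT ZERO INTERVALS

**DEFINITION 2.1.** A space of functions has *no zero intervals* if none of its nonzero elements vanishes on a nondegenerate interval.

Every space of analytic functions on an interval has this property. We begin with two lemmas that do not use Property B.

**LEMMA 2.2.** *Let $G\subset\mathbb R$ be open, and let $V\subset C^1(G)$ be a finite-dimensional space with no zero intervals. Let $G_1,\dots,G_j$ be open intervals in $G$, and suppose that $0\le i\le j$ and $i+j\le\dim V$. Then there are $x_l\in G_l$ such that $\delta_{x_1},\dots,\delta_{x_j},\delta'_{x_1},\dots,\delta'_{x_i}$ are independent on $V$.*

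*Proof.* A nonzero element of $V$ is nonzero somewhere in $G_l$. The Wronskian of two independent elements is also nonzero somewhere in $G_l$, since otherwise their quotient would be constant on a subinterval. Choose the points successively, applying these facts to the common kernel of the functionals already chosen. ∎

**LEMMA 2.3.** *Let $G\subset\mathbb R$ be open, and let $V\subset C^1(G)$ have odd dimension $N=2s+1$, have no zero intervals, and contain a function $e>0$. Assume that every set of at most $s$ points of $G$ consists of zeros of some nonnegative $v\in V\setminus\{0\}$.*

*Suppose that some $u\in V$ takes both signs on each of $N$ disjoint open intervals in $G$. Then there are open subintervals $L,L'$ of two different ones, and a homeomorphism $h:L\to L'$, such that $\delta_{h(x)}$ is a positive multiple of $\delta_x$ on $V$ for all $x\in L$.*

*Proof.* The critical values of $u/e$ form a null set. Hence, for a suitable small $c$, the function $u-ce$ has a simple zero in each of the $N$ intervals. By the implicit function theorem, these zeros continue to simple zeros $x_1(w),\dots,x_N(w)$ of all $w$ in an open set $O\subset V$. They are $C^1$ functions of $w$, and their derivatives in a direction $z\in V$ are
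$$\dot x_i=-z(x_i)/w'(x_i).\tag{2}$$

Rank is lower semicontinuous. Replacing $O$ by a nonempty open subset, we may therefore assume that every subfamily of $\delta_{x_1},\dots,\delta_{x_N}$ has constant rank on $O$. The whole family annihilates $w\neq0$, so it is dependent. After renumbering, let $\delta_{x_1},\dots,\delta_{x_j}$ be minimally dependent. Since $e>0$, we have $j\ge2$.

If $j=2$, move $w$ in the direction $e$. By (2), both $x_1$ and $x_2$ move with nonzero speed, and the assertion follows. We now exclude the other values of $j$.

Let $3\le j\le N-1$. Write
$$\delta_{x_j}=\sum_{i<j}c_i\delta_{x_i},$$
where the $c_i$ are nonvanishing $C^1$ functions of $w$. Differentiate in a direction $z$ with $z(x_1)\ne0$ and $z(x_2)=\dots=z(x_{j-1})=0$. We obtain
$$\dot x_j\delta'_{x_j}=\sum_{i<j}\dot c_i\delta_{x_i}+c_1\dot x_1\delta'_{x_1},\qquad c_1\dot x_1\ne0.$$
Thus $\delta'_{x_1}$ lies in the span of $\delta_{x_1},\dots,\delta_{x_{j-1}},\delta'_{x_j}$. The same is true of $\delta'_{x_2}$. Hence the $j+1\le N$ functionals $\delta_{x_1},\dots,\delta_{x_{j-1}},\delta'_{x_1},\delta'_{x_2}$ are dependent for every $w\in O$. By (2), the map $w\mapsto(x_1,\dots,x_{j-1})$ is a submersion, so its image is open. This contradicts Lemma 2.2.

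Let $j=N\ge3$. One of the two sign classes in the dependence has at most $s$ points. By hypothesis and (R), some nonnegative $v\neq0$ vanishes at all the $x_i$. Their functionals have rank $N-1$, so $v$ is a multiple of $w$. This is impossible, because $w$ has a simple zero in $G$. ∎

In the next three lemmas we make the following assumption.

**(A)** *$U$ has Property B and no zero intervals. If $n$ is even, then $\gamma$ is not constant on $\partial K$.*

Let $T=\partial K\cup\{x:\gamma'(x)=0\}$. Every zero of $u\in U$ that lies in $T$ belongs to $Z_1(u)$. Call the points of $\gamma(T)$ *vertices*, and the other points of $\Gamma$ *ordinary*. For even $n$ there are at least two vertices.

The *weight* $\omega(Y)$ of $Y\subset\Gamma$ counts vertices once and ordinary points twice. A *lift* of a finite set $Y$ consists of one preimage of each of its points, chosen in $T$ for vertices. A lift $X$ satisfies
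$$\dim W(X)\ge n-\omega(Y).\tag{3}$$

**LEMMA 2.4.** *Assume* (A).

(a) *If $\omega(Y)\le n-1$, then some nonnegative $v\in U\setminus\{0\}$ vanishes on $Y$.*

(b) *If $F(X)$ lies in a subspace of $U$ of dimension $2j$, then $\dim W(X)\le2j$.*

*Proof.* Part (a) follows from (3) and Property B. For (b), Lemma 2.2 gives $j$ interior points at which values and derivatives determine the elements of the subspace. Adding them to $X$ produces a blocking set $X'$. Hence $W(X')=\{0\}$, while $W(X')$ has codimension at most $2j$ in $W(X)$. ∎

**LEMMA 2.5.** *Assume* (A). *If $n$ is odd, put $V=U$ and $\Gamma_0=\Gamma$. If $n$ is even, fix any vertex $o$ and put $V=\{u\in U:u(o)=0\}$ and $\Gamma_0=\Gamma\setminus\{o\}$.*

(a) *Some $e\in V$ is positive on $\Gamma_0$.*

(b) *No element of $V$ takes both signs on each of $\dim V$ open intervals whose images under $\gamma$ are pairwise disjoint subsets of $\Gamma_0$.*

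*Proof.* For odd $n$, take $e=1$ and apply Lemmas 2.4(a) and 2.3 with $G=\operatorname{int}K$.

Let $n$ be even, and let $\{t\}$ be a lift of $\{o\}$. Then $W(\{t\})=V$ has dimension $n-1$. By Lemma 2.4(b), $F(\{t\})$ lies in no subspace of dimension $n-2$. So $V$ has a basis of nonnegative functions. Their only common zero in $\Gamma$ is $o$, and their sum is the required $e$.

If $n=2$, then $V$ is spanned by $e$, and (b) is clear. Let $n\ge4$ and suppose that (b) fails. By Lemma 2.4(a), Lemma 2.3 applies to $V$ on $G=\operatorname{int}K\setminus\gamma^{-1}(o)$. It gives
$$\gamma(h(x))=\lambda(x)\gamma(x)+(1-\lambda(x))\,o,\qquad x\in L,$$
where $\lambda(x)=e(h(x))/e(x)>0$. The images of $L$ and $L'$ are disjoint, so $\lambda$ never equals $1$. Interchanging $L$ and $L'$ if necessary, we may assume that $\lambda<1$. By (R), every nonnegative element of $U$ with a zero in $L'$ vanishes at $o$.

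Take a second vertex $o'=\gamma(t')$, $t'\in T$. By Lemma 2.2 there is $x\in L'$ for which the four conditions
$$u(o)=u(o')=u(x)=u'(x)=0$$
are independent. All elements of $F(\{x,t'\})$ satisfy them. Since $n-4$ is even, Lemma 2.4(b) gives $\dim W(\{x,t'\})\le n-4$. But $W(\{x,t'\})$ is defined by three conditions, a contradiction. ∎

**LEMMA 2.6.** *Assume* (A). *The zero set in $\Gamma$ of every nonnegative $v\in U\setminus\{0\}$ has weight at most $n-1$. Consequently,*
$$\omega(\gamma(Z_1(u)))\le n-1\qquad\text{for all }u\in U\setminus\{0\}.\tag{4}$$

*Proof.* Suppose that the zeros of $v$ have weight at least $n$.

Assume first that $n$ is odd, or that $n$ is even and $v$ vanishes at a vertex $o$. In the notation of Lemma 2.5, $v\in V$ vanishes on a finite set $Y\subset\Gamma_0$ with $\omega(Y)\ge\dim V$. For each point $t$ of a lift of $Y$, take both intervals $(t-\eta,t)$ and $(t,t+\eta)$ if $\gamma(t)$ is ordinary. If $\gamma(t)$ is a vertex, take one of them that lies in $K$.

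The map $\gamma$ is injective near each preimage of an ordinary point. So for small $\eta$ these $\omega(Y)$ intervals have pairwise disjoint images in $\Gamma_0$. Since $v$ vanishes identically on none of them, $v-\varepsilon e$ takes both signs on each for small $\varepsilon>0$. This contradicts Lemma 2.5(b).

It remains to consider $n=2r$ and a function $v$ that is positive at all vertices. Let $Y$ consist of $r-1$ of its zeros, and let $o,o'$ be distinct vertices. Choose nonnegative $v_1,v_2\ne0$ vanishing on $Y\cup\{o\}$ and $Y\cup\{o'\}$, respectively. By the case already treated, they have no other zeros in $\Gamma$. Hence there are $\alpha,\beta>0$ such that
$$w=v-\alpha v_1-\beta v_2$$
vanishes at $o$ and $o'$.

The set $Z_1(w)$ contains a lift of $Y\cup\{o,o'\}$, which has weight $n$. If $w\ne0$, Property B contradicts the case already treated. So $v=\alpha v_1+\beta v_2$, and $v$ has only $r-1$ zeros in $\Gamma$, again a contradiction.

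Inequality (4) now follows from Property B. ∎

We come to the main result.

**THEOREM 2.7.** *Let $U$ have no zero intervals. If $n$ is even, assume that $\gamma$ is not constant on $\partial K$. Then the following are equivalent.*

(a) *The problem has a unique solution for all $p\in\mathbf P$ and all $f\in C^1(K)$.*

(b) *$U$ has Property B.*

(c) *$K$ is a union of finitely many nondegenerate compact intervals $J_1,\dots,J_q$ with disjoint interiors such that $U$ satisfies the index condition on each $J_i$, and the sets $\gamma(J_i)$ and $\gamma(\partial J_i)$ do not depend on $i$.*

*In this case $U$ is a Haar space on each $J_i$, except that one endpoint must be omitted if $n$ is odd and $\gamma(\partial J_i)$ is a single point.*

*Proof.* The equivalence of (a) and (b) is Proposition 1.2. The last assertion follows from (c) and Theorem 1.4.

Assume (b), so that (A) holds. The set $S=\gamma^{-1}(\gamma(T))$ is closed and contains $\partial K$. It contains no interval, because $u_2(S)=u_2(T)$ is a null set and $u_2$ is constant on no interval. Thus the ordinary points are dense in $\Gamma$, and every neighborhood of a vertex contains infinitely many of them.

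Let $(\alpha,\beta)$ be a component of $K\setminus S$, and let $J=[\alpha,\beta]$. Then $\gamma(\alpha)$ and $\gamma(\beta)$ are vertices, and $\gamma((\alpha,\beta))$ consists of ordinary points.

*Step 1: $\gamma$ is injective on $(\alpha,\beta)$.* Suppose that $\gamma(t)=\gamma(t')$ with $\alpha<t<t'<\beta$. The compact set $\gamma([t,t'])$ contains no vertex. So there is a set $Y\subset\Gamma$ of weight $n-2$ disjoint from it: take ordinary points near a vertex, together with that vertex if $n$ is odd.

Let $X$ be a lift of $Y$, and take $v\in F(X)\setminus\{0\}$ by Lemma 2.4(a). By Lemma 2.6, $v>0$ on $[t,t']$. By (3) there is $u\in W(X)$ independent of $v$. The quotient $u/v$ has equal values at $t$ and $t'$. Rolle's theorem gives a constant $c$ such that $u-cv$ has a double zero in $(t,t')$. Together with $X$, this zero contradicts (4).

*Step 2: if $n$ is even, then $\gamma(\alpha)\ne\gamma(\beta)$.* Otherwise some vertex $o'$ is not in $\gamma(J)$. Let $Y$ consist of $(n-2)/2$ ordinary points near $o'$ and outside $\gamma(J)$. Choose a nonnegative $v\ne0$ vanishing on $Y\cup\{o'\}$. Then $v>0$ on $J$ by Lemma 2.6, and the argument of Step 1, applied on $J$, gives a contradiction.

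*Step 3: the index condition holds on $J$.* Let $u\in U\setminus\{0\}$. Every vertex at which $u$ vanishes belongs to $\gamma(Z_1(u))$. Hence $\gamma(Z_1(u|_J))\subset\gamma(Z_1(u))$. By Step 1 and (4), we get $I(Z_1(u|_J))\le n-1$, except possibly when $\gamma(\alpha)=\gamma(\beta)$ is a zero of $u$.

In that case $n$ is odd by Step 2. If $u$ has $j$ double zeros in $(\alpha,\beta)$, then $2j+1\le n-1$ by (4). Since $n-1$ is even, $2j+2\le n-1$, as required.

*Step 4: $\gamma(J)=\Gamma$.* The convex bodies $C_J=\operatorname{conv}\gamma(J)$ and $C=\operatorname{conv}\Gamma$ both have dimension $n-1$. Let $z$ be a point of the relative boundary $\partial C_J$. It is a convex combination of points of $\gamma(J)$ at which some $u\ne0$, nonnegative on $J$, vanishes. By Step 3 these points have weight at most $n-1$, so $z\in\partial C$ by Lemma 2.4(a).

It follows that $C_J=C$. Indeed, a segment from an interior point of $C_J$ to a point of $C\setminus C_J$ would cross $\partial C_J$ in the interior of $C$.

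If $n=2$, then $C_J=\gamma(J)$, and we are done. Let $n\ge3$ and suppose that an ordinary point $y$ is not in $\gamma(J)$. Write $y$ as a convex combination of points of $\gamma(J)$, and let $y'$ occur with positive coefficient. Choose $Y$ of weight $n-1$ with $y\in Y$ and $y'\notin Y$. For even $n$ this uses a vertex different from $y'$, which exists.

By Lemma 2.4(a) and (R), some nonnegative $v\neq0$ vanishes on $Y\cup\{y'\}$. This contradicts Lemma 2.6. So the closed set $\gamma(J)$ contains all ordinary points, and therefore equals $\Gamma$.

By Step 4, $\gamma(\partial J)$ is the set of all vertices. Since $\gamma$ is uniformly continuous and $\Gamma$ is not a point, the lengths of the components of $K\setminus S$ have a positive lower bound. So there are finitely many components, and their closures cover $K$. This proves (c).

Assume now (c), and let $u\in U\setminus\{0\}$. Put $X=Z_1(u|_{J_1})$. By Theorem 1.4(a), some $v\ne0$ is nonnegative on $J_1$ and vanishes on $X$. As $\gamma(J_1)=\Gamma$, it is nonnegative on $K$. It suffices to show that $\gamma(x)\in\gamma(X)$ for every $x\in Z_1(u)$.

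This is clear if $\gamma(x)\in\gamma(\partial J_1)$. Otherwise $x$ is interior to some $J_i$, and $\gamma(x)=\gamma(t)$ with $t$ interior to $J_1$. By Theorem 1.4(b), $x$ and $t$ are the only preimages of this point in $J_i$ and $J_1$, respectively. Hence, as $s\to t$, we have $\gamma(s)=\gamma(x_s)$ with $x_s\in J_i$ and $x_s\to x$. Comparing the limiting directions of the chords shows that the nonzero vectors $\gamma'(t)$ and $\gamma'(x)$ are parallel. Thus $u(t)=u'(t)=0$, and $t\in X$. ∎

**COROLLARY 2.8.** *Let $U$ separate points and have no zero intervals. Then the following are equivalent.*

(a) *The problem has a unique solution for all $p\in\mathbf P$ and all $f\in C^1(K)$.*

(b) *$K$ is an interval and* (1) *holds.*

(c) *$K$ is an interval, $U$ is a Haar space, and* (1) *holds.*

*Proof.* Since $\gamma$ is injective, Theorem 2.7 applies, and $q=1$ in its condition (c). ∎

In particular, the corollary applies to every finite-dimensional space of analytic functions on $[a,b]$ that contains $1$ and $x$.

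## 3. THE DIMENSION OF THE SOLUTION SET AND EXAMPLES

Under the assumptions of Corollary 2.8, uniqueness fails for some data as soon as $m>1$. When the endpoint evaluations are independent, the failure can be measured.

**THEOREM 3.1.** *Let $U$ have no zero intervals, and let the $2m$ functionals $\delta_x$, $x\in\partial K$, be linearly independent. Then $\dim E(p,f)\ge m-1$ for some $p\in\mathbf P$ and $f\in C^1(K)$. For every $K$ and every $n\ge2m$, this bound is best possible.*

*Proof.* Complete $\partial K$ to a set of $n$ points whose evaluations form a basis of the dual of $U$. Since there are no zero intervals, there is a further point at which none of the corresponding Lagrange functions vanishes. The $n+1$ evaluations then satisfy a relation with no zero coefficient.

By (R), both sign classes of this relation are blocking. Their indices add up to $2(n+1)-2m$. So one class $X$ has $I(X)\le n+1-m$, and $\dim W(X)\ge m-1$. Now apply Proposition 1.2.

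For sharpness, take the polynomials of degree at most $n-1$. (Haar spaces on disjoint intervals were considered in [12].) Let $X$ be blocking. Multiply the following factors:

- $(x-t)^2$ for each interior point $t\in X$;
- $(x-c)(x-d)$ for each gap $(c,d)$ of $K$ with an endpoint in $X$;
- $x-\min K$ if $\min K\in X$, and $\max K-x$ if $\max K\in X$.

The product is nonnegative on $K$, vanishes on $X$, and has degree at most $I(X)+m-1$. Hence $I(X)\ge n-m+1$, and $\dim W(X)=\max\{n-I(X),0\}\le m-1$. ∎

Finally, we show that neither hypothesis of Theorem 2.7 can be removed. Recall that an $n$-dimensional space is *weak Chebyshev* if its elements have at most $n-1$ sign changes. Haar spaces and spline spaces have this property. The following spaces do not.

**EXAMPLE 3.2.** Let $n=2r\ge4$ and $K=[-1,1]$. Let $U$ be the $n$-dimensional space of polynomials $u$ of degree at most $n$ with $u(-1)=u(1)$.

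Let $t_1,\dots,t_j$ be the interior points of $Z_1(u)$ for some $u\neq0$. If $j<r$, then $(1-x^2)\prod_i(x-t_i)^2$ is a nonnegative element of $U$ vanishing on $Z_1(u)$. If $j=r$, then $u$ or $-u$ is nonnegative. So $U$ has Property B.

The space has no zero intervals, and $x^2$ and $x^3-x$ show that $\gamma$ is injective on $[-1,1)$. Condition (c) of Theorem 2.7 would therefore require $q=1$. However, $U$ contains the Chebyshev polynomial $T_n$, which has $n$ sign changes, and $I(Z_1(T_n+1))=n$.

**EXAMPLE 3.3.** *There is a four-dimensional space in $C^1[-1,1]$ with Property B that contains $1$, $x$, and a function with infinitely many sign changes.*

Let $h\in C^1[0,1]$ satisfy $h(0)=0$ and $0<h'\le1/4$. Put
$$\varphi(x)=\begin{cases}-x\,h(-x),&x\le0,\\-x^2,&x\ge0,\end{cases}\qquad v_0(x)=\begin{cases}0,&x\le0,\\x^2(1-x),&x\ge0,\end{cases}$$
and $U=\operatorname{span}\{1,x,\varphi,v_0\}$. Restriction to $[0,1]$ maps $U$ bijectively onto the polynomials of degree at most three.

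We claim that if $u\neq0$ has a double zero $t\in(0,1)$, then it has no other double zero in $(-1,1)$. On $[0,1)$ this is clear. Suppose that $u=c_0+c_1x+c_2\varphi+c_3v_0$ has a double zero at $-s$, where $0<s<1$. If $c_2=0$, then $u$ is a nonzero multiple of $v_0$, which does not vanish at $t$. So we may take $c_2=1$, and then
$$u(0)=s^2h'(s)>0,\qquad u'(0)=h(s)+sh'(s)>0,\qquad u(1)=u(0)+u'(0)-1<0.$$
On $[0,1]$ we have $u=(x-t)^2\ell(x)$ with $\ell$ linear and $\ell(0)>0>\ell(1)$. This gives $u'(0)<0$, a contradiction. The claim follows.

For $t\in(0,1)$, let $v_t\in U$ agree with $(x-t)^2(1-x)$ on $[0,1]$. It is nonnegative, because
$$v_t(-s)=t^2+(2t+t^2)s-2ts\,h(s)>0,\qquad 0\le s\le1.$$

We now verify Property B. Let $u\ne0$. If $Z_1(u)$ misses $(0,1)$, then $v_0$ vanishes on it. Otherwise, by the claim, $t\in Z_1(u)\subset\{-1,t,1\}$ for some $t\in(0,1)$. If $u(-1)\ne0$, then $v_t$ vanishes on $Z_1(u)$.

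If $u(-1)=0$, consider $R=u/v_t$, which extends to a $C^1$ function on $[-1,1)$. On $[0,1)$ it is a nonconstant fractional linear function. On $(-1,0)$ it has no critical point, by the claim applied to the functions $u-cv_t$. So $R$ is strictly monotone with $R(-1)=0$, and $u$ or $-u$ is nonnegative. Hence $U$ has Property B.

It remains to choose $h$. Let
$$h_0(s)=\frac s8\quad(0\le s\le\tfrac12),\qquad h_0(s)=\frac18-\frac1{32s}\quad(\tfrac12\le s\le1).$$
Take $h=h_0+g$, where $g$ is any $C^1$ function supported in $[1/2,1]$ with $|g'|<1/32$. Then $h$ is admissible. For $1/2\le s\le1$, the function $\varphi+x/8+1/32\in U$ has the value $s\,g(s)$ at $x=-s$. We may choose $g$ with infinitely many sign changes.

*Remark 3.4.* We have not classified the spaces with Property B that have zero intervals, nor those of even dimension with $\gamma$ constant on $\partial K$. Example 3.3 shows that, once zero intervals are allowed, Property B puts no bound on the number of sign changes, even in dimension four and for spaces containing the linear polynomials.
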